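# On Sharp Out-of-Sample Guarantees for KL-Divergence-based Robust Satisficing

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust satisficing selects a decision whose expected loss exceeds a target $\tau$ by at most a fragility $\lambda$ times the distance from the empirical distribution. For the Kullback–Leibler (KL) divergence, Yan, Zhou and Guo bound the true expected loss by $\tau+\lambda r$. Their guarantees are asymptotic or limited to finite supports, and they do not cover distribution shift. We prove a finite-sample guarantee for every distribution and every bounded loss class of pseudo-dimension $d$. It holds simultaneously for all targets, all feasible solutions and all KL shifts of the true distribution. The bound is the value of an explicit two-point problem with radius $r=(7d\log(3N/d)+\log(1/\delta))/N$. It is best possible up to a change of $O(d\log(3N/d)/N)$ in the radius and $O(d/N)$ in the normalized target and loss. We also determine the order of the price of shift, which passes through three regimes as the fragility decreases.

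## 1 Introduction

A model trained by empirical risk minimization can disappoint for two reasons. Its training loss is optimistically biased, and the test distribution may differ from the one that produced the data. Distributionally robust optimization (DRO) addresses both by optimizing against a ball of distributions whose radius is chosen in advance.

Robust satisficing (RS) [17] replaces the radius by a loss target $\tau$. Yan, Zhou and Guo [21] developed its KL version (KL-RS) for general machine learning losses. This model finds the smallest fragility $\lambda$ for which some decision $\theta$ satisfies
$$\mathbb E_{\mathbb Q}[l(\theta,\tilde z)]\le\tau+\lambda D(\mathbb Q\Vert\hat{\mathbb P})\qquad\text{for all }\mathbb Q\ll\hat{\mathbb P}.\tag{1}$$
Their main statistical result is the guarantee $\mathbb E_{\mathbb P^*}[l(\theta,\tilde z)]\le\tau+\lambda r$ under the true distribution $\mathbb P^*$. It is stated in three forms [21, Theorems 3.3–3.5]: asymptotically for finite supports, asymptotically for continuous distributions, and in finite samples for finite supports after Laplace smoothing.

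Two gaps remain. First, the continuous form is proved for a fixed decision and can fail for a learned one (Appendix A). Second, none of the three forms concerns a shifted distribution, although shift is the reason for using the model. Constraint (1) does not help directly, since $D(\mathbb Q\Vert\hat{\mathbb P})=\infty$ for every continuous $\mathbb Q$.

In this paper, we determine what (1) guarantees when $\hat{\mathbb P}$ is replaced by $\mathbb P^*$.

### 1.1 Contribution

(*i*). We prove a finite-sample guarantee with explicit constants that covers all KL shifts at once (Theorem 3.2). It needs no convexity, continuity or smoothing. Its basis is an exact reduction to losses that take two values (Theorem 3.1).

(*ii*). We prove a matching converse for every target, fragility and shift size (Theorem 3.4), and evaluate the price of shift up to universal constants (Theorem 3.5).

(*iii*). Without shift, the excess over the target at fixed fragility improves from order $N^{-1/2}$ to order $\log N/N$. On $K$ points, one pessimistic pseudo-observation gives $\tau+\lambda r$ with $r=(\sqrt{K-1}+\sqrt{\log(1/\delta)})^2/N$ (Corollary 3.3). No smoothing that ignores the loss attains this order for all loss classes.

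### 1.2 Related Work

Statistical guarantees for Wasserstein RS are given in [16, 15]. The first of these papers lists $f$-divergences and lower bounds as future directions. For divergence-based DRO, asymptotic calibration is developed in [13, 9], and finite-sample variance-based bounds in [10]. Van Parys, Mohajerin Esfahani and Kuhn [19] show that the ball $\{\mathbb P:D(\hat{\mathbb P}\Vert\mathbb P)\le r\}$ is optimal in a large-deviation sense. The same ball appears in our analysis. These DRO results concern the unshifted loss. Aminian et al. [3] study generalization of the tilted risk for a tilt chosen in advance.

For binary losses under shift, Xu, Lanzetti and Paccagnan [20] give certificates for all radii from held-out data or compression. Aigner-Horev, Rosenberg and Weiss [2] treat VC classes under Cressie–Read divergences. Our losses are real-valued, and the certificate uses only $(\tau,\lambda)$. Li [14] shows that estimating a KL worst-case expectation needs exponentially many samples in the inverse accuracy. The small-fragility regime of Theorem 3.5 reflects that obstruction.

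On finite supports, the strongest available input to the argument of [21] is due to Mourtada [18]. We compare with it after Corollary 3.3.

Our proofs use several classical ideas: a large ghost sample [8], Csiszár's barycenter argument [6], Hoeffding's comparison for sampling without replacement [12], and Daniels' theorem [7]. Reductions to small supports are familiar for pairs of $f$-divergences [11]. Placing extra mass at the worst loss appears in [19, 4].

## 2 Preliminaries

**Notation.** The samples $\hat z_1,\dots,\hat z_N$ are independent with law $\mathbb P^*$, and $\hat{\mathbb P}$ is their empirical distribution. The relations $\lesssim$ and $\asymp$ hide universal positive constants.

**Kullback–Leibler divergence.** We write $D(\cdot\Vert\cdot)$ for the KL divergence and $\mathrm{kl}(q\Vert p)$ for its value on Bernoulli laws. It is jointly convex, is lower semicontinuous, and does not increase under Markov kernels (data processing). For a law $\mu$ on a bounded interval, let $m(\mu)$ be its mean. The Donsker–Varadhan formula reads
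$$R_\mu(\lambda):=\lambda\log\int e^{y/\lambda}\,d\mu(y)=\sup_{\mu'\ll\mu}\{m(\mu')-\lambda D(\mu'\Vert\mu)\}.\tag{2}$$
We let $R_\mu(0)$ be the largest point of the support. Then $R_\mu$ is nonincreasing on $[0,\infty)$.

**The KL-RS model.** Let $\hat R(\theta,\lambda)=R_\mu(\lambda)$, where $\mu$ is the empirical law of $l(\theta,\tilde z)$. By (2), constraint (1) is equivalent to $\hat R(\theta,\lambda)\le\tau$ [21, Theorem 3.1]. We then call $(\theta,\lambda)$ *feasible*. A feasible pair stays feasible when $\lambda$ increases, so we state our guarantees for $\lambda>0$.

**Loss classes.** The decisions and data lie in Borel subsets of Euclidean spaces. The loss is jointly Borel with values in $[0,M]$. Its *pseudo-dimension* is the VC dimension of the sets $\{(z,t):l(\theta,z)>t\}$, $\theta\in\Theta$. For a monotone margin loss on a ReLU network with $W$ weights and $L$ layers, it is $O(WL\log W)$ [5].

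## 3 Out-of-Sample Analysis of the KL-RS Model

### 3.1 Problem Formulation and Guarantees

Consider a loss that takes only the values $a$ and $M$. Let $p$, $q$ and $u$ be the true, shifted and observed frequencies of the value $M$. For $\rho,r\in[0,\infty)$, put
$$\mathcal A(\rho,r)=\{(p,q,u)\in[0,1]^3:\ \mathrm{kl}(q\Vert p)\le\rho,\ \ \mathrm{kl}(u\Vert p)\le r\}.$$
For $\tau\ge0$ and $\lambda>0$, define the *certificate*
$$B(\tau,\lambda,\rho,r)=\max_{a\in[0,M],\ (p,q,u)\in\mathcal A(\rho,r)}\Big\{(1-q)a+qM:\ (1-u)e^{a/\lambda}+ue^{M/\lambda}\le e^{\tau/\lambda}\Big\}\tag{3}$$
and the *price*
$$\Psi(\lambda,\rho,r)=\max_{(p,q,u)\in\mathcal A(\rho,r)}\Big\{qM-\lambda\,\mathrm{kl}(q\Vert p)-\lambda\log\big(1-u+ue^{M/\lambda}\big)\Big\}.\tag{4}$$
Our first theorem shows that two-valued losses are the worst case. All proofs are in Appendix B.

**Theorem 3.1.** *Let $\lambda>0$ and $\tau,\rho,r\ge0$.*

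*(a) $B(\tau,\lambda,\rho,r)$ is the maximum of $m(\mu_1)$ over all laws $\mu_0,\mu_1,\mu_2$ on $[0,M]$ with*
$$D(\mu_1\Vert\mu_0)\le\rho,\qquad D(\mu_2\Vert\mu_0)\le r,\qquad R_{\mu_2}(\lambda)\le\tau.$$

*(b) $B(\tau,\lambda,\rho,r)\le\tau+\lambda\rho+\Psi(\lambda,\rho,r)$.*

*(c) If $\tau\le M$, then $B(\tau,\lambda,0,r)\le\tau+(1-e^{-r})(\lambda+M-\tau)$.*

**Finite-sample guarantee.** The following is our main result.

**Theorem 3.2.** *Let $\delta\in(0,1)$, and consider either of two settings.*

*(G) $\mathbb P^*$ is arbitrary and the loss has pseudo-dimension at most $d$, where $1\le d<N$. Put*
$$r=\frac{7d\log(3N/d)+\log(1/\delta)}N,\qquad\varepsilon=\frac{Md}N.$$

*(D) $\mathbb P^*$ is supported on $K\ge2$ points and the loss class is arbitrary. Put*
$$r=\frac{\big(\sqrt{K-1}+\sqrt{\log(1/\delta)}\big)^2}N,\qquad\varepsilon=0.$$

*With probability at least $1-\delta$, the following hold for every target $\tau$, every feasible $(\theta,\lambda)$ with $\lambda>0$, every $\rho\ge0$ and every $\mathbb Q$ with $D(\mathbb Q\Vert\mathbb P^*)\le\rho$:*
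$$\mathbb E_{\mathbb Q}[l(\theta,\tilde z)]\le B(\tau+2\varepsilon,\lambda,\rho,r)+\varepsilon,\tag{5}$$
$$\mathbb E_{\mathbb Q}[l(\theta,\tilde z)]\le\tau+\lambda D(\mathbb Q\Vert\mathbb P^*)+\Psi(\lambda,\rho,r)+3\varepsilon.\tag{6}$$

Inequality (6) is constraint (1), with the same fragility, centered at the true distribution. The target may depend on the data, and the model need not be solved to optimality. For an unbounded nonnegative loss, one can fix $M$, apply the theorem to $\min\{l,M\}$, and add $\mathbb E_{\mathbb Q}[(l-M)_+]$.

**Guarantee without shift.** The case $\mathbb Q=\mathbb P^*$ is the one studied in [21].

**Corollary 3.3.** *On the event of Theorem 3.2, every feasible pair satisfies*
$$\mathbb E_{\mathbb P^*}[l(\theta,\tilde z)]\le\tau+(\lambda+M)r+3\varepsilon.$$
*Let $\omega=1-e^{-r}$. Every pair with $\lambda>0$ that satisfies the smoothed constraint*
$$\lambda\log\Big((1-\omega)\,\mathbb E_{\hat{\mathbb P}}\big[e^{l(\theta,\tilde z)/\lambda}\big]+\omega e^{M/\lambda}\Big)\le\tau\tag{7}$$
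*has $\mathbb E_{\mathbb P^*}[l(\theta,\tilde z)]\le\tau+\lambda r+3\varepsilon$. In setting (D), this last statement holds for all real-valued losses, with $M$ in (7) replaced by the maximum of $l(\theta,\cdot)$ over the $K$ points.*

Even for a fixed decision, the confidence bound in [21, Theorem 3.4] reaches $1/2$ only when $\lambda r\gtrsim\sqrt{\lambda M/N}$. At constant confidence, our excess is $O((\lambda+M)d\log(3N/d)/N)$ for all decisions together.

In setting (D), suppose that $\hat{\mathbb P}$ is replaced by an estimator $\tilde{\mathbb P}$ that does not depend on the loss. By the Donsker–Varadhan formula, the guarantee $\tau+\lambda r$ holds for all losses and feasible pairs exactly when $D(\mathbb P^*\Vert\tilde{\mathbb P})\le r$. Mourtada [18, Theorems 1–4] shows that $Nr$ must then have order $K+\log(1/\delta)\log\log(1/\delta)$ for Laplace smoothing, and $K+\log K\log(1/\delta)$ for the best estimator. Constraint (7) attains $K+\log(1/\delta)$, because the location of the added mass depends on $\theta$.

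**Optimality.** Neither $B$ nor $\Psi$ can be improved beyond the stated corrections.

**Theorem 3.4.** *(a) Let $1\le d<N$ and $0<\delta\le1/2$, and suppose that*
$$r_-:=\frac{d\log2+\log(1/\delta)-\log(4N^3)}N\ge0.$$
*For every $\lambda>0$ and $\tau,\rho\ge0$, there are a distribution and a loss of pseudo-dimension at most $d$ with the following property. With probability greater than $\delta$, an optimal KL-RS decision $\theta^*$ is feasible at fragility $\lambda$, yet some $\mathbb Q$ with $D(\mathbb Q\Vert\mathbb P^*)\le\rho$ has*
$$\mathbb E_{\mathbb Q}[l(\theta^*,\tilde z)]\ge B(\tau,\lambda,\rho,r_-)-M/N.$$
*For every $\lambda>0$ and $\rho\ge0$, there is a target for which the same statement holds with right-hand side $\tau+\lambda D(\mathbb Q\Vert\mathbb P^*)+\Psi(\lambda,\rho,r_-)-M/N$.*

*(b) If $N\ge100d$, there is an instance of pseudo-dimension at most $d$ in which every decision has true expected loss at least $Md\log(N/d)/(5N)$. In this instance, with probability greater than $1/2$, the target $\tau=0$ is met with fragility zero.*

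The radii in setting (G) and in part (a) differ by $O(d\log(3N/d)/N)$. In particular, for $\delta=e^{-Nr_0}$ and $d=o(N)$, both converge to $r_0$. Part (b) shows that the term $d\log(N/d)$ is needed in general. It also shows that the term $Mr$ cannot be dropped for the unsmoothed model.

### 3.2 The Price of Distribution Shift

**Theorem 3.5.** *Let $b=M/\lambda$. For all $\rho,r\ge0$,*
$$\Psi(\lambda,\rho,r)\le2\lambda\log\big(1+2\sqrt r\,\sinh(b/2)\big).\tag{8}$$
*If $r>0$ and $\max\{\rho,200r\}\le\min\{1,b^2\}$, then*
$$\Psi(\lambda,\rho,r)\asymp\lambda w\log\Big(1+\sqrt{re^b/w}\Big),\qquad w=r+\frac{\rho}{\min\{1+b,\ \log(e+\rho/r)\}}.\tag{9}$$

Formula (9) contains the following regimes and the transitions between them.

| Fragility | Condition | Order of $\Psi$ |
|---|---|---|
| Large | $b\le1$ | $\lambda(r+\sqrt{r\rho})$ |
| Intermediate | $b\ge1$ and $be^b\le\rho/r$ | $\lambda\sqrt{r\rho\,e^b/b}$ |
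| Small | $b\ge2\log(e+\rho/r)$ | $M\big(r+\rho/\log(e+\rho/r)\big)$ |

By (8), the reported fragility remains accurate for arbitrarily large shifts when $re^{M/\lambda}$ is small. Once $\lambda$ falls well below $M/\log(1/r)$, the price of a fixed shift decays only logarithmically in the sample size.

## 4 Conclusion

We determined the out-of-sample guarantee carried by a KL-RS solution, with and without distribution shift. It is governed by a two-point problem, and it explains when a small reported fragility can be trusted. Corresponding guarantees for the hierarchical model of [21] and for other $\phi$-divergences are natural next questions.

## A An Illustrative Example

Some restriction on the loss class is needed for continuous distributions. Let $\tilde z$ be uniform on $[0,1]$, and let $l(\theta,z)=\sin^2(\pi\theta z)$ for positive integers $\theta$. Every decision has true expected loss $1/2$.

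By Dirichlet's simultaneous approximation theorem, every sample admits a $\theta$ for which all $\theta\hat z_i$ lie within $1/6$ of an integer. Hence $(\theta,1)$ is feasible for $\tau=1/4$. With $r=1/8$, the guarantee $\tau+\lambda r$ fails for every sample. The confidence asserted in [21, Theorem 3.4] nevertheless tends to one, as is seen by taking $C=1$ and $K=16$ there.

## B Technical Results and Proofs

### B.1 Proof of Theorem 3.1

Write $B(\tau)$ for (3). Each feasible point of (3) gives a feasible triple of laws on $\{a,M\}$, so only the upper bound in (a) needs proof. Put
$$G_0=\max_{\mathcal A(\rho,r)}\{qM-\lambda\log(1-u+ue^{M/\lambda})\}.$$
Then $0\le G_0\le\lambda\rho+\Psi(\lambda,\rho,r)$, and for (b) it suffices to show $B(\tau)\le\tau+G_0$.

If $\tau\ge M$, then $B(\tau)=M$ and both claims are trivial. By compactness and lower semicontinuity of $\mathrm{kl}$, both $B$ and $G_0$ are continuous along decreasing sequences of $(\tau,\rho,r)$. In Steps 1–4 we may therefore assume $0<\tau<M$ and $\rho,r>0$.

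*Step 1: a linear program.* Let $V(\tau)$ be the supremum of $\mathbb E[\xi y]$ over laws of $(y,\xi,\zeta)\in[0,M]\times[0,\infty)^2$ satisfying
$$\mathbb E\xi=1,\quad\mathbb E\zeta=1,\quad\mathbb E[\xi\log\xi]\le\rho,\quad\mathbb E[\zeta\log\zeta]\le r,\quad\mathbb E[\zeta e^{y/\lambda}]\le e^{\tau/\lambda}.\tag{10}$$
A triple in (a) gives such a law, with $y\sim\mu_0$, $\xi=d\mu_1/d\mu_0$ and $\zeta=d\mu_2/d\mu_0$. It thus suffices to prove $V(\tau)\le B(\tau)$.

The feasible laws are tight, and the entropy constraints make $\xi$ and $\zeta$ uniformly integrable. Along weakly convergent feasible sequences, the two entropies are therefore lower semicontinuous, and the objective and the other three expectations are continuous. Hence a maximizer exists. Let $\nu$ be any maximizer.

*Step 2: multipliers.* Regard the optimal value as a function of the five right-hand sides in (10). It is concave, never equals $+\infty$, and is nondecreasing in the last three. It is finite near the given point, because a point mass with $y=0$ is feasible there. It therefore has a supergradient $(c_1,c_2,\alpha,\beta,\gamma)$ with $\alpha,\beta,\gamma\ge0$.

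Applying the supergradient inequality to point masses gives, for all $(y,\xi,\zeta)$,
$$\xi y\le V(\tau)+c_1(\xi-1)+c_2(\zeta-1)+\alpha(\xi\log\xi-\rho)+\beta(\zeta\log\zeta-r)+\gamma(\zeta e^{y/\lambda}-e^{\tau/\lambda}).$$
Under $\nu$, the left side has mean $V(\tau)$ and the right side has mean at most $V(\tau)$. So equality holds almost surely. Thus
$$\big[\xi(y-c_1)-\alpha\xi\log\xi\big]+\big[-\zeta(c_2+\gamma e^{y/\lambda})-\beta\zeta\log\zeta\big]\tag{11}$$
is bounded above, and $\nu$ is concentrated on its maximizers.

*Step 3: the maximizers.* Put
$$p=\nu(y=M),\qquad q=\mathbb E[\xi\mathbf 1\{y=M\}],\qquad u=\mathbb E[\zeta\mathbf 1\{y=M\}].$$
By data processing, $(p,q,u)\in\mathcal A(\rho,r)$.

Suppose $\alpha=0$. Boundedness of (11) forces $c_1\ge M$, so $\xi=0$ almost surely on $\{y<M\}$. Hence $q=1$ and $p>0$. The point $(a,p,q,u)$ with $a=0$ is feasible in (3), so $B(\tau)=M=V(\tau)$.

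Suppose $\alpha>0$. The maximum of the first bracket over $\xi$ is $Ae^{y/\alpha}$ for some $A>0$. If $\beta=0$ or $\gamma=0$, the maximum of the second bracket over $\zeta$ does not depend on $y$. Then $y=M$ almost surely, which contradicts (10) because $\tau<M$. Hence $\beta,\gamma>0$, and $y$ almost surely maximizes
$$h(y)=Ae^{y/\alpha}+A'\exp\big(-(\gamma/\beta)e^{y/\lambda}\big)$$
on $[0,M]$, for some $A'>0$.

Taking the logarithm of the ratio of the two terms of $h'$ shows that $h'$ has the sign of
$$\text{const}+(1/\alpha-1/\lambda)y+(\gamma/\beta)e^{y/\lambda}.$$
This function is strictly convex. So $h$ strictly increases, then strictly decreases, then strictly increases, with some of these phases possibly absent. It has at most one maximizer in $[0,M)$. Thus $y\in\{a,M\}$ almost surely for some $a$, and $(a,p,q,u)$ is feasible in (3) with value $V(\tau)$. This proves (a).

The two cases also give the following fact.

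$(\ast)$ If a maximizer has $y<M$ almost surely, then $y$ is constant, and hence $V(\tau)\le\tau$.

*Step 4: proof of (b).* Let $G$ be the maximum of $(1-q)a+qM-t$ over $a\in[0,M]$ and $(p,q,u)\in\mathcal A(\rho,r)$, where
$$t=\lambda\log\big((1-u)e^{a/\lambda}+ue^{M/\lambda}\big)\in[a,M].$$
Then $B(\tau')\le\tau'+G$ for every $\tau'\ge0$.

Suppose $G>G_0$. Then $G>0$, and a maximizing point has $a>0$. Subtract $a/2$ from both loss values. This gives a feasible law in (10) for the target $\tau'=t-a/2\in(0,M)$, with objective $\tau'+G$. Since $V(\tau')=B(\tau')\le\tau'+G$, this law is a maximizer. It has $y<M$ and value greater than $\tau'$, contradicting $(\ast)$. Hence $G\le G_0$.

*Step 5: proof of (c).* Let $\kappa=1+(M-\tau)/\lambda\ge1$. The function $e^x-1+\kappa\log(1-x/\kappa)$ vanishes at zero and has derivative $e^x-\kappa/(\kappa-x)$. For $x\le0$ we have $e^x\le1/(1-x)\le\kappa/(\kappa-x)$. For $0\le x\le\kappa-1$ we have $\kappa/(\kappa-x)\le1+x\le e^x$. The function is therefore nonnegative on $(-\infty,\kappa-1]$, that is,
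$$\exp\big((1-e^x)/\kappa\big)\le1-x/\kappa.$$
Take a triple as in (a) with $\rho=0$, so that $\mu_1=\mu_0$, and put $x=(y-\tau)/\lambda$. The Donsker–Varadhan inequality gives
$$0\le\mathbb E_{\mu_2}\frac{1-e^x}\kappa\le r+\log\Big(1-\frac{\mathbb E_{\mu_0}x}\kappa\Big).$$
Thus $\mathbb E_{\mu_0}x\le\kappa(1-e^{-r})$, which is (c). ∎

### B.2 Proof of Theorem 3.2

Inequality (6) follows from (5) and Theorem 3.1(b), both applied at the radius $D(\mathbb Q\Vert\mathbb P^*)$, because $\Psi$ is nondecreasing in $\rho$. We prove (5).

**Setting (D).** Agrawal [1, Theorem I.2] proves that, for $x>K-1$,
$$\Pr\big(N\,D(\hat{\mathbb P}\Vert\mathbb P^*)\ge x\big)\le e^{-x}\big(ex/(K-1)\big)^{K-1}.$$
Take $x=Nr=(K-1)(1+s)^2$, where $s=\sqrt{\log(1/\delta)/(K-1)}$. Since $\log(1+s)\le s$, the right side is at most $e^{-(K-1)s^2}=\delta$. On the event $D(\hat{\mathbb P}\Vert\mathbb P^*)\le r$, apply Theorem 3.1(a) to the laws of $l(\theta,\tilde z)$ under $\mathbb P^*$, $\mathbb Q$ and $\hat{\mathbb P}$.

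**Setting (G).** Here $D(\hat{\mathbb P}\Vert\mathbb P^*)$ may be infinite, so we construct three substitute laws. Let $k=\lceil N/d\rceil\ge2$, so that $M/k\le\varepsilon$. Append an independent ghost sample of size $(k-1)N$, giving $n=kN$ points.

*Step 1: discretization.* Round losses up to multiples of $M/k$. The rounded loss vector $v\in[0,M]^n$ of a decision is determined by the $nk$ indicators $\mathbf 1\{l(\theta,z_i)>jM/k\}$, $0\le j<k$. By Sauer's lemma, there are at most $(enk/d)^d\le(ek^3)^d$ such vectors.

Let $\mathcal L=\{jM/(kN):0\le j\le k^2N\}$. For $\lambda>0$, let $\lambda'$ be the largest point of $\mathcal L$ not exceeding $\lambda$. Every empirical law $\mu$ of $N$ points in $[0,M]$ satisfies
$$R_\mu(\lambda')\le R_\mu(\lambda)+M/k.\tag{12}$$
For $\lambda\le kM$, this holds because (2) makes $R_\mu$ Lipschitz with constant $\log N$. For $\lambda>kM$, Hoeffding's lemma gives $R_\mu(kM)\le m(\mu)+M/(8k)$, and $m(\mu)\le R_\mu(\lambda)$.

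*Step 2: a random split.* Fix $v$ and $\lambda'\in\mathcal L$. Let $\bar\mu$ be the empirical law of all entries of $v$, and put
$$t(v,\lambda')=\min\{R_\mu(\lambda'):D(\mu\Vert\bar\mu)\le r-1/N\}.$$
Let $S$ be a uniformly random $N$-subset of the indices, and let $\mu_S$ be the empirical law of $(v_i)_{i\in S}$. We claim that the event $E=\{R_{\mu_S}(\lambda')<t(v,\lambda')\}$ has probability at most $e^{1-Nr}$.

Suppose $E$ is nonempty, and let $\mu=\mathbb E[\mu_S\mid E]$. This finite mixture has $R_\mu(\lambda')<t(v,\lambda')$, also when $\lambda'=0$. Hence $D(\mu\Vert\bar\mu)>r-1/N$. Put $f=d\mu/d\bar\mu$, so that the numbers $f(v_i)$ have average one. Maclaurin's inequality and Jensen's inequality give
$$1\ge\mathbb E\prod_{i\in S}f(v_i)\ge\Pr(E)\exp\Big(\mathbb E\Big[\sum_{i\in S}\log f(v_i)\,\Big|\,E\Big]\Big)=\Pr(E)\,e^{ND(\mu\Vert\bar\mu)}.$$
This proves the claim.

Let $\mathcal G$ be the event that $t(v,\lambda')\le R_{\hat\mu}(\lambda')$ for all rounded loss vectors $v$ and all $\lambda'\in\mathcal L$, where $\hat\mu$ is the empirical law of the training entries of $v$. This event is universally measurable, since the set of samples on which a given vector occurs is analytic. Exchangeability and a union bound give
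$$(N+1)\Pr(\mathcal G^c)\le e(N+1)(k^2N+1)(ek^3)^de^{-Nr}\le(5ek^7)^de^{-Nr}\le\delta.$$
The second inequality uses $e(N+1)(k^2N+1)\le5k^2N^2$ and $N\le kd\le k^d$. The third uses $k\le2N/d$ and $5e\cdot2^7\le3^7$.

By Markov's inequality, with probability at least $1-\delta$ the training sample satisfies
$$\Pr(\mathcal G^c\mid\hat z_1,\dots,\hat z_N)<\frac1{N+1}.\tag{13}$$
Fix such a sample, and fix $\tau,\theta,\lambda,\rho,\mathbb Q$ as in the theorem.

*Step 3: choosing the ghost sample.* Daniels' theorem [7] states that an empirical distribution function $U$ of independent uniform variables satisfies
$$\Pr\big(U(x)\le cx\text{ for all }x\in[0,1]\big)=1-1/c\qquad(c>1).$$
Let $F$ be the distribution function of $l(\theta,\tilde z)$ under $\mathbb P^*$, and let $\tilde F$ be its empirical version on the ghost sample. By the quantile transformation, $\tilde F\le(1+1/N)F$ everywhere with probability at least $1/(N+1)$. By (13), some ghost sample has this property and also realizes $\mathcal G$. Fix it.

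Let $\tilde\mu$ be the empirical law of the rounded ghost losses of $\theta$, and set
$$\mu^+=\tfrac N{N+1}\tilde\mu+\tfrac1{N+1}\delta_M,$$
where $\delta_M$ is the point mass at $M$. The distribution function of $\mu^+$ is at most $F$. By monotone coupling, some Markov kernel carries the law $F$ to $\mu^+$ and almost surely does not decrease its input.

Apply this kernel to the law of the loss under $\mathbb Q$. Since $\mathbb Q\ll\mathbb P^*$, the resulting law $\mu^+_{\mathbb Q}$ satisfies
$$m(\mu^+_{\mathbb Q})\ge\mathbb E_{\mathbb Q}[l(\theta,\tilde z)],\qquad D(\mu^+_{\mathbb Q}\Vert\mu^+)\le\rho.$$

*Step 4: the three laws.* Let $v$ be the rounded loss vector of $\theta$, and let $\mu_2$ attain $t(v,\lambda')$. Put
$$\mu_0=(1-\tfrac1k)\mu^++\tfrac1k\hat\mu,\qquad\mu_1=(1-\tfrac1k)\mu^+_{\mathbb Q}+\tfrac1k\hat\mu.$$
Then $m(\mu_1)\ge\mathbb E_{\mathbb Q}[l(\theta,\tilde z)]-\varepsilon$, and joint convexity gives $D(\mu_1\Vert\mu_0)\le\rho$. Since $\mu_0\ge\frac N{N+1}\bar\mu$,
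$$D(\mu_2\Vert\mu_0)\le D(\mu_2\Vert\bar\mu)+\log(1+1/N)\le r.$$
Finally, monotonicity, the event $\mathcal G$, inequality (12) and the rounding give
$$R_{\mu_2}(\lambda)\le R_{\mu_2}(\lambda')\le R_{\hat\mu}(\lambda')\le\hat R(\theta,\lambda)+2M/k\le\tau+2\varepsilon.$$
Theorem 3.1(a) now yields (5). ∎

### B.3 Proof of Corollary 3.3

Apply (5) with $\rho=0$ and target $\hat R=\hat R(\theta,\lambda)$. Then apply Theorem 3.1(c) at the target $\min\{\hat R+2\varepsilon,M\}$, at which $B$ has the same value. This gives
$$\mathbb E_{\mathbb P^*}[l(\theta,\tilde z)]\le(1-\omega)\hat R+\omega M+\omega\lambda+3\varepsilon.$$
Since $\omega\le r$ and $\hat R\ge0$, the first claim follows. It extends to $\lambda=0$ by taking a limit. By Jensen's inequality, (7) implies $(1-\omega)\hat R+\omega M\le\tau$, which gives the second claim.

In setting (D), the event $D(\hat{\mathbb P}\Vert\mathbb P^*)\le r$ does not depend on the loss. We may therefore apply the argument to each $l(\theta,\cdot)$ separately, after subtracting its minimum. ∎

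### B.4 Proof of Theorem 3.4

(a) For the first claim, let $(a,p,q,u)$ attain $B(\tau,\lambda,\rho,r_-)$. For the second, let $(p,q,u)$ attain $\Psi(\lambda,\rho,r_-)$, and put $a=0$ and $\tau=\lambda\log(1-u+ue^{M/\lambda})$. In both cases, let $(p',q',u')=(1-1/N)(p,q,u)$. By joint convexity, neither binary divergence increases.

Let $\tilde z$ have $2^d$ independent Bernoulli$(p')$ coordinates, and let $l(\theta,z)=a+(M-a)z_\theta$. There are $2^d$ decisions, so the pseudo-dimension is at most $d$. For any $\theta$, change the parameter of coordinate $\theta$ to $q'$. The resulting law $\mathbb Q$ satisfies
$$D(\mathbb Q\Vert\mathbb P^*)\le\mathrm{kl}(q\Vert p)\le\rho,\qquad\mathbb E_{\mathbb Q}[l(\theta,\tilde z)]\ge(1-q)a+qM-M/N.$$
These give the claimed inequalities for every decision. It remains to show that some decision is feasible at $\lambda$ with probability greater than $\delta$.

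A given decision is feasible if its count $X\sim\mathrm{Bin}(N,p')$ is at most $j=\lfloor Nu'\rfloor$, where $j\le N-1$. Let $\pi=\Pr(X\le j)$. Since $1-p'\ge1/N$, we have $\Pr(X=j+1)\le N^2\Pr(X=j)$. Hence $\Pr(X\le j+1)\le(N^2+1)\pi$.

If $j+1\ge Np'$, Markov's inequality gives $\Pr(X\le j+1)\ge1/(j+2)\ge1/(N+1)$. Otherwise $u'<(j+1)/N<p'$, and the method of types gives
$$\Pr(X=j+1)\ge\frac{\exp\big(-N\,\mathrm{kl}(\frac{j+1}N\Vert p')\big)}{N+1}\ge\frac{e^{-Nr_-}}{N+1}.$$
In either case, $\pi\ge e^{-Nr_-}/(2N^3)=2^{1-d}\delta$. By independence, some decision is feasible with probability at least $1-e^{-2\delta}>\delta$.

(b) Let $H=N/d\ge100$, and let $\mathbb P^*$ be uniform on $n=\lceil4N/\log H\rceil$ points. The decisions are the $d$-subsets, and $l(\theta,z)=M\mathbf 1\{z\in\theta\}$. The pseudo-dimension is at most $d$. Every decision has expected loss $Md/n\ge Md\log H/(5N)$.

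The number $W$ of unobserved points satisfies
$$\mathbb EW\ge ne^{-2N/n}\ge4d\sqrt H/\log H\ge8d.$$
The indicators of being unobserved are negatively correlated, so $\operatorname{Var}W\le\mathbb EW$. Chebyshev's inequality gives $\Pr(W<d)\le64/(49\,\mathbb EW)<1/2$. When $W\ge d$, some decision has zero loss on the whole sample. ∎

### B.5 Proof of Theorem 3.5

Put $T=e^b-1$, $\Lambda(x)=\log(1+xT)$ and $p_s=pe^s/(1-p+pe^s)$. Then $\Psi/\lambda$ is the maximum over $\mathcal A(\rho,r)$ of
$$J=qb-\mathrm{kl}(q\Vert p)-\Lambda(u)=\Lambda(p)-\Lambda(u)-\mathrm{kl}(q\Vert p_b).\tag{14}$$
For upper bounds we may assume $J>0$, so that $u<p<1$ and $q>0$.

Let $\vartheta(x)=\arcsin\sqrt x$. Jensen's inequality gives
$$\mathrm{kl}(x\Vert y)\ge-2\log\cos\big(\vartheta(x)-\vartheta(y)\big)\ge\big(\vartheta(x)-\vartheta(y)\big)^2.\tag{15}$$
Using the Lipschitz bound for $\sin$ and Taylor's formula for $\sin^2$, we obtain
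$$\sqrt p\le\sqrt u+\sqrt r,\qquad p-u\le2\sqrt{rp(1-p)}+r.\tag{16}$$
On $[0,1]$, the function $x\mapsto\sqrt{1+x^2T}$ is at least one and has slope at most $2\sinh(b/2)$. With (14) and (16), this proves (8).

For (9), let $\Phi(x)=x\log(1+\sqrt{re^b/x})$. This function is increasing and $\Phi(x)/x$ is decreasing. Hence $x\lesssim x'$ implies $\Phi(x)\lesssim\Phi(x')$. We must show $\max J\asymp\Phi(w)$.

**Upper bound when $b\le16$ or $q\ge1/2$.** If $q\ge1/2$, then $1\ge\mathrm{kl}(q\Vert p)\ge\frac12\log(1/p)-\log2$. So $p\ge e^{-2}/4$, and (16) with $r\le1/200$ gives $u\ge1/100$. In either case, $T/(1+uT)\lesssim\min\{1,b\}$.

Let $\sigma=\min\{1,b\}\sqrt{p(1-p)}$. Concavity of $\Lambda$ and (16) give $\Lambda(p)-\Lambda(u)\le C(\sigma\sqrt r+r)$ for a universal $C$. Moreover,
$$\frac d{ds}\vartheta(p_s)=\tfrac12\sqrt{p_s(1-p_s)}\ge\tfrac12e^{-s/2}\sqrt{p(1-p)},$$
so $\vartheta(p_b)-\vartheta(p)\ge\sigma/4$. By (14) and (15),
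$$J\le C(\sigma\sqrt r+r)-(\sigma/4-\sqrt\rho)_+^2\lesssim r+\sqrt{r\rho}.$$
On the other hand, $\Phi(w)\gtrsim\min\{w,\sqrt{rwe^b}\}$. Both entries are $\gtrsim r+\sqrt{r\rho}$, because $w\ge r+\rho/\log(e+\rho/r)$ and $we^b\ge r+\rho$.

**Upper bound when $b>16$ and $q<1/2$.** Put $g=e^b/(1+uT)\le e^b$. We have $(1-p)/(1+uT)\le1-ug$, so
$$J=q\log\frac{pg}q+(1-q)\log\frac{1-p}{(1-q)(1+uT)}\le q\log\frac{pg}q+q-ug.$$
Let $x=\sqrt{ug/q}$ and $y=\sqrt{re^b/q}$. By (16) and concavity of the logarithm,
$$\frac Jq\le2\log(x+y)+1-x^2\le2\log(1+y)+\frac{2(x-1)}{1+y}+1-x^2\le2\log(1+y)+\Big(\frac y{1+y}\Big)^2.$$
Thus $J\le3\Phi(q)$, and it remains to show $q\lesssim w$. We may assume $q\ge e^8r$.

Since $J>0$, we have $\Lambda(u)<qb$. By convexity in $q\le1/2$, this gives $u\le(e^{qb}-1)/T\le2qe^{-b/2}$. Let $L=\min\{b/2,\log(q/r)\}\ge8$. Then $p\le2u+2r\le6qe^{-L}$, and
$$\rho\ge\mathrm{kl}(q\Vert p)\ge q\log(q/p)-q\ge qL/2.$$
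So either $q\le4\rho/b$ or $q\log(q/r)\le2\rho$. The latter implies $q\lesssim\rho/\log(e+\rho/r)$. In both cases $q\lesssim w$.

**Lower bound.** We exhibit feasible points, using $\mathrm{kl}(u\Vert p)\le2(p-u)^2/p$ for $p\le1/2$. Define
$$\varphi(s)=\int_0^ste^t\,dt\asymp\frac{s^2e^s}{1+s}.$$
Then $\varphi(1)=1$, and $\mathrm{kl}(p_s\Vert p)=\int_0^st\,p_t(1-p_t)\,dt\le p\,\varphi(s)$.

*Case $\rho\le r$.* Here $\Phi(w)\asymp(1+b)r$. If $b\ge1$, take $u=0$ and $p=q=r/2$, which gives $J=br/2$. If $b<1$, take $p=q=r/(2b^2)$ and $u=(1-b)p$. Since $(1-b)T\le b-b^2/2$, we get $J\ge pb-uT\ge r/4$.

*Case $\rho>r$ and $\rho\ge r\varphi(b)$.* Here $\rho/r\gtrsim e^b$, so $w\asymp\rho/(1+b)$. Take
$$p=\frac\rho{4\varphi(b)}\in[r/4,1/2],\qquad q=p_b,\qquad u=p-\tfrac12\sqrt{rp}.$$
The assumption $\rho\le\min\{1,b^2\}$ gives $pT\lesssim1$. Therefore
$$J\ge\frac{T(p-u)}{1+pT}\gtrsim\sqrt{\frac{r\rho e^b}{1+b}}\asymp\sqrt{rwe^b}\ge\Phi(w).$$

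*Case $r<\rho<r\varphi(b)$.* Choose $s\in(1,b)$ with $r\varphi(s)=\rho$. Then $\log(e+\rho/r)\asymp s$ and $w\asymp re^s\lesssim1$. Take $p=r/2$, $u=0$ and $q=p_s$. This gives
$$J=(b-s)p_s+\log\big(1+p(e^s-1)\big)\asymp re^s(1+b-s)\asymp\Phi(re^s)\asymp\Phi(w).\qquad∎$$

## C Limitations

Our optimality statements concern guarantees that use the data only through $(\tau,\lambda)$. Theorem 3.4(a) is informative when $d+\log(1/\delta)$ exceeds a multiple of $\log N$. We have not optimized the constant $7$, and we do not claim that the factor $\log(N/d)$ is needed at every fragility. In setting (D), the coefficient of $\log(1/\delta)$ agrees with the asymptotic chi-squared calibration of [21], but the coefficient of $K$ is twice as large.
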